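# Fast Token-Level Generalization Rates for Next-Token-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only transformers are pretrained by next-token prediction (NTP) on $N$ sequences of $m$ tokens. For mixing data and $\Theta$ parameters, Z. Li et al. (2025) stated an excess risk bound of order $\sqrt{\Theta/(Nm)}+N^{-1/2}+m^{-1/2}$, plus a discrepancy between the data sources. In their setting we prove that cross-entropy minimization has excess risk $\tilde{\mathcal O}(\sqrt{\mathcal A\rho}+\rho)$, where $\rho=\Lambda^2\Theta/(Nm)$. Here $\mathcal A$ is the approximation error, and $\Lambda$ is the spectral norm of a matrix recording how each token affects each prediction. The three additive terms disappear, and the exponent of $Nm$ doubles when $\mathcal A$ is small. Although the model reads its entire context, the weight and attention bounds control $\Lambda$ independently of $m$. When $N\lesssim\Theta$, we give classes of two-layer transformers on which no proper learner improves our rate by more than logarithmic factors. The same construction shows that the earlier bound, which is logarithmic in the block weights, does not hold as stated.

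## 1. Introduction

Most large language models are decoder-only models (DOMs) trained to predict each token from those before it. Their training sets are measured in tokens. Statistically, this unit needs justification. Tokens are dependent, and every prediction in a sequence reuses the same prefix. The losses can therefore be strongly correlated even when the tokens are independent.

Z. Li et al. (2025) studied this problem for independent sequences from possibly different $\varphi$-mixing sources. Their Theorem 4.22 bounds the excess risk of empirical risk minimization (ERM) by a quantity of order

$$
\sqrt{\frac{\Theta dH\tau_1}{Nm}}+G_\ell\sqrt{\frac{dn_v}{Nm}}+B_\ell\left(\sqrt{\frac{\ln(4/\delta)}{N}}+\sqrt{\frac{C_{\varphi,r}\ln(2/\delta)}{m}}+\operatorname{disc}(U)\right).\tag{1}
$$

Here $d,H,n_v$ are the width, number of heads and vocabulary size, and $\tau_1$ is logarithmic in $N$, $m$ and the weight norms. The constants $B_\ell,G_\ell,C_{\varphi,r}$ describe the loss and the mixing, and $\operatorname{disc}(U)$ measures how much the sources differ. This bound does not vanish if only one of $N,m$ grows, or if the sources differ. Faster rates for misspecified full-context ERM are known, but they count sequences (Xu et al., 2026). We therefore ask:

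*When does full-context NTP pretraining achieve a fast rate in the number of tokens?*

Our answer is in terms of the sensitivity $\Lambda$ of the model. The contributions are the following.

- *A token-level Bernstein inequality.* We control the excess cross-entropy of predictors with unlimited context on mixing data (Section 4.1). The sources need not be Markov, stationary, identical or realizable.
- *A sensitivity bound that is free of the sequence length.* It holds for multi-layer, multi-head DOMs with causal, sliding-window or recency-biased masks (Section 4.2).
- *A fast generalization bound for ERM.* We remove the three bracketed terms of (1) and obtain a rate that interpolates between $(Nm)^{-1/2}$ and $(Nm)^{-1}$ (Section 4.3).
- *Matching lower bounds.* Our rate contains a factor $\Lambda$ that is absent from (1). We prove that this factor is necessary, and we give a counterexample to (1) (Section 5).

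## 2. Related Work

**Next-token prediction.** Foster et al. (2024) prove horizon-free guarantees in Hellinger distance, which do not give a token-level rate for test cross-entropy. Xu et al. (2026) prove misspecified oracle inequalities in KL divergence. Per token, their estimation term is of order $1/N$. Kong et al. (2026) and Cao et al. (2026) combine approximation and estimation for transformer language models, and Furuya et al. (2026) obtain a $1/N$ estimation term for causal regression. For identically distributed sequences, progressive mixtures (Catoni, 2004) attain $\tilde{\mathcal O}(\Theta/(Nm))$ in expectation, but they output a mixture of exponentially many networks. Our subject is a single trained network.

**Generalization with dependent tokens.** Lotfi et al. (2024) give token-level bounds for the risk conditional on the training contexts. Yüksel and Flammarion (2025) treat realizable Markov sources. Kavian et al. (2026) allow misspecification, and pay for the context window either directly or through the mixing time of the window process. Alquier and Wintenberger (2012) obtain fast rates for finite-window predictors from Samson's (2000) inequality. The closest use of model stability is by Y. Li et al. (2023), who derive square-root rates for in-context learning. Our square-root bound combines their idea with blocking (Yu, 1994) and bounded differences under mixing (Rio, 2000). To our knowledge, the fast rate and the lower bound are new.

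*Table 1. Per-token bounds. Complexity measures are written as $\Theta$ and mixing lengths as $b$. Logarithms and loss bounds are suppressed.*

| Reference | Data and context | Bound |
|---|---|---|
| Z. Li et al. (2025) | mixing, full context | (1); see Corollary 5.2 |
| Kavian et al. (2026) | Markov, window $k$ | $k\sqrt{b\Theta/(Nm)}$ (expected gap) |
| Xu et al. (2026) | i.i.d. sequences, full context | $\sqrt{\mathcal A\Theta/N}+\Theta/N$ |
| Theorems 4.10 and 5.1 | mixing, full context | $\sqrt{\mathcal A\rho}+\rho$, with $\rho=b\Lambda^2\Theta/(Nm)$ |

**Notation.** Throughout, $n=Nm$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act on vectors entrywise. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 3. Preliminaries

### 3.1. Problem Setting

Let $\mathcal T$ be a vocabulary of size $n_v$. We observe independent sequences $(t^i_1,\dots,t^i_m)\sim\phi_i$ for $i\in[N]$. If the laws $\phi_i$ are themselves random, we condition on them. A parameter $\theta$ in a compact set $\mathcal W$ defines next-token distributions $q_j^\theta(t_{<j})$, and hence a law $Q^\theta$ on $\mathcal T^m$. As in Z. Li et al. (2025), the risks are

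$$
\hat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^N\sum_{j=1}^m\ell\big(q^\theta_j(t^i_{<j}),t^i_j\big),\qquad \mathcal L(\theta)=\mathbb E\hat{\mathcal L}(\theta).
$$

Fix a minimizer $\theta^*$ of $\mathcal L$ over $\mathcal W$, and put

$$
\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*),\qquad \hat{\mathcal E}(\theta)=\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^*).
$$

For the cross-entropy $\ell(q,t)=-\ln q(t)$, the approximation error is

$$
\mathcal A=\frac1n\sum_{i=1}^N\mathrm{KL}(\phi_i\,\|\,Q^{\theta^*}).
$$

### 3.2. Decoder-only Models

The input row $z_j^0\in\mathbb R^d$ is a fixed embedding of $t_{j-1}$ plus a fixed embedding of the position $j$. The token $t_0$ is a start symbol. Each of the $L$ blocks has its own weights and maps rows $z_j$ to rows $z_j^+$ by

$$
\eta^h_{jk}=\frac{\langle z_jW_Q^h,z_kW_K^h\rangle}{\sqrt{d_k}},\qquad
\alpha^h_{jk}=\frac{\pi^h_{jk}e^{\eta^h_{jk}}}{\sum_{k'}\pi^h_{jk'}e^{\eta^h_{jk'}}},
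$$

$$
y_j=\Pi\Big(z_j+\sum_{h=1}^H\sum_{k\le j}\alpha^h_{jk}z_kW_V^hW_O^h\Big),\qquad
z_j^+=\Pi\big(y_j+\mathrm{ReLU}(y_jW_1)W_2\big).
$$

Here $d_k=d/H$, the hidden width is $4d$, and $\Pi$ is the normalization. The output is $q_j^\theta=\operatorname{softmax}(z_j^LW^P)$. We let $\Theta$ count all trainable entries, including those of $W^P$.

The mask $\pi^h$ is a fixed lower-triangular stochastic matrix with $\pi^h_{j1}\le\dots\le\pi^h_{jj}$. The causal mask of Z. Li et al. is $\pi_{jk}=1/j$ for $k\le j$. Sliding windows and biases that decrease with distance also qualify.

## 4. Main Results

**Definition 4.1** (Mixing coefficient). Let $\varphi(k)$ be the largest total variation distance between the law of $(t^i_{a+k},\dots,t^i_m)$ and its conditional law given $(t_1^i,\dots,t_a^i)$. The maximum runs over $i$, $a$ and prefixes of positive probability.

**Assumption 4.2.** The integer $b\ge1$ satisfies $\varphi(b)\le n^{-2}$.

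Independent tokens allow $b=1$. The exponential mixing $\varphi(k)\le\varphi_0e^{-\varphi_1k^r}$ assumed for (1) allows $b=\mathcal O(\ln^{1/r}n)$.

**Assumption 4.3.** For all model outputs $q,q'$ and all tokens $t$,

$$
|\ell(q,t)|\le B_\ell,\qquad|\ell(q,t)-\ell(q',t)|\le G_\ell\|\ln q-\ln q'\|_\infty .
$$

Since $\|q-q'\|_1\le\|\ln q-\ln q'\|_\infty$, this includes bounded losses that are Lipschitz in $q$. Cross-entropy has $G_\ell=1$. We write $\beta=B_\ell+4$.

**Definition 4.4** (Sensitivity). Let $S(\theta)_{jk}$ be the maximum of $\|\ln q_j^\theta(x)-\ln q_j^\theta(x')\|_\infty$ over $x,x'\in\mathcal T^m$ that differ only at position $k$. The sensitivity of $\theta$ is $\Lambda(\theta)=\|S(\theta)\|$.

### 4.1. Token-Level Concentration Bounds

**Theorem 4.5.** *Under Assumptions 4.2 and 4.3, fix $\theta\in\mathcal W$ and $u\ge1$. Set $\Lambda=1+\Lambda(\theta)+\Lambda(\theta^*)$ and $\rho=b\Lambda^2u/n$.*

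*(a) With probability at least $1-2e^{-u}$, we have $|\mathcal E(\theta)-\hat{\mathcal E}(\theta)|\lesssim(B_\ell+G_\ell)\sqrt\rho$.*

*(b) For cross-entropy, there is a random variable $\hat{\mathcal A}$, the same for all $\theta$ and $u$, with the following properties. It is an average of $N$ independent variables in $[0,2]$, and $\mathbb E\hat{\mathcal A}\le5\mathcal A$. For each fixed $\mathcal A'\ge\mathcal A$, outside an event of probability $7e^{-u}$, the inequality $\hat{\mathcal A}\le\mathcal A'$ implies*

$$
|\mathcal E(\theta)-\hat{\mathcal E}(\theta)|\lesssim\beta\sqrt{(\mathcal A'+\mathcal E(\theta))\rho}+\beta\rho .
$$

*Remark 4.6.* Nothing is assumed about the sensitivity of the true conditional distributions. The proof (Appendices A and B) resamples tokens inside the two models only, and leaves the true conditionals unchanged.

### 4.2. Sensitivity and Capacity of Transformer-decoder Models

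**Assumption 4.7.** There are $G_\pi,B,D\ge1$ and $C\ge0$ such that, for all $\theta\in\mathcal W$ and all inputs:

- $\Pi$ is $G_\pi$-Lipschitz;
- $|\eta^h_{jk}|\le C$ in every block;
- every weight matrix has Frobenius norm at most $B$;
- all rows $z_j$ and $y_j$ have norm at most $D$.

These conditions are Assumption 4.14 of Z. Li et al., together with readout and row bounds of the kind used in their Appendices C and D. Layer normalization gives $D=\sqrt d$ if the embedded rows obey the same bound. Cross-entropy then has $B_\ell\le\ln n_v+2BD$.

**Theorem 4.8.** *Under Assumption 4.7, for every $m$ and every $\theta\in\mathcal W$,*

$$
\Lambda(\theta)\le\bar\Lambda:=4BD\Big[G_\pi^2(1+B^2)\big(1+9HB^4D^2e^{2C}\big)\Big]^L .
$$

Castin et al. (2024) studied Lipschitz constants of masked attention. Here we need a single matrix that dominates all token changes on all inputs.

**Proposition 4.9.** *Under Assumption 4.7, let $\Gamma=17G_\pi^2HB^6D^3$ and $\tau=\ln n+(L+2)\ln\Gamma$. There is a set $\mathcal N\subseteq\mathcal W$ with $\ln|\mathcal N|\le\Theta\tau$ such that every $\theta\in\mathcal W$ has some $\theta'\in\mathcal N$ with*

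$$
\max_{j,x}\|\ln q_j^\theta(x)-\ln q_j^{\theta'}(x)\|_\infty\le1/n .
$$

The proposition is a standard parameter-counting estimate. Both results are proved in Appendix C.

### 4.3. Generalization Bounds for DOMs

**Theorem 4.10** (Main theorem). *Let Assumptions 4.2, 4.3 and 4.7 hold, and let $\delta\in(0,1)$. Define*

$$
\rho(\theta)=\frac{b\,\big(1+\Lambda(\theta)+\Lambda(\theta^*)\big)^2\big(\Theta\tau+\ln(2/\delta)\big)}{Nm},\qquad
\mathcal A_\delta=\min\Big\{\frac{\mathcal A}\delta,\ \mathcal A+\frac{\ln(2/\delta)}N\Big\}.
$$

*Each of the following holds with probability at least $1-\delta$, simultaneously for all $\theta\in\mathcal W$.*

*(a) For a general loss,*

$$
|\mathcal E(\theta)-\hat{\mathcal E}(\theta)|\lesssim(B_\ell+G_\ell)\sqrt{\rho(\theta)} .
$$

*(b) For cross-entropy,*

$$
\mathcal E(\theta)\lesssim\max\{\hat{\mathcal E}(\theta),0\}+\beta\sqrt{\mathcal A_\delta\,\rho(\theta)}+\beta^2\rho(\theta).
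$$

The proof is in Appendix D. An empirical minimizer has $\hat{\mathcal E}\le0$, so Theorem 4.8 gives the following consequence.

**Corollary 4.11.** *Fix $\delta$, the exponential mixing constants, the loss constants, and $L,H,G_\pi,B,C,D$. With probability at least $1-\delta$, every empirical minimizer $\hat\theta$ has $\mathcal E(\hat\theta)=\tilde{\mathcal O}(\sqrt{\Theta/(Nm)})$. For cross-entropy,*

$$
\mathcal E(\hat\theta)=\tilde{\mathcal O}\left(\sqrt{\frac{\mathcal A\,\Theta}{Nm}}+\frac{\Theta}{Nm}\right).
$$

*Remark 4.12.* Unlike (1), these bounds vanish whenever $Nm\to\infty$. This includes a single long sequence, many short sequences, and arbitrarily different sources. Theorem 4.10 also covers inexact training, since $\hat{\mathcal E}$ is at most the optimization error.

*Remark 4.13.* The constant $\bar\Lambda$ is exponential in $L$ and $C$, and we do not claim that it is sharp. Theorem 4.10 itself involves only the sensitivities of the trained model and of $\theta^*$. If these exceed $\sqrt{m/b}$, bounds that count sequences are preferable.

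## 5. Lower Bounds

We now examine how much of Theorem 4.10 is necessary. Both proofs are in Appendix E.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. Let $N$, $b$ and $K'\le K$ be positive integers with $P:=KK'\ge c_0N$. Let $m\ge4$ be a multiple of $2bK'$. Let $\zeta\in[0,1]$ and $\lambda\ge1$, and suppose that $\rho:=b\lambda^2P/n\le1$. Then there are a finite set $\mathcal W_0$ of two-layer, one-head causal DOMs and a family of laws with $\varphi(b)=0$ such that:*

1. *We have $\Theta\asymp K^2$, $n_v=4K$, $G_\pi=1$, $C=0$, $D=\sqrt d$ and $B\lesssim K+\lambda$. Every $\theta\in\mathcal W_0$ has $\Lambda(\theta)\le8\lambda$ and cross-entropy at most $\ln n_v+2$.*
2. *For every learner with values in $\mathcal W_0$, there is a law in the family under which its excess cross-entropy over $\mathcal W_0$ is $\gtrsim\zeta\sqrt\rho+\rho$ with probability at least $3/4$.*
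3. *If $b=1$, then $\zeta^2/2\le\mathcal A\lesssim\zeta^2+\rho$ for every law in the family.*

Take $K'=K$, so that $P\asymp\Theta$. With $\zeta=1$, the theorem matches Theorem 4.10(a) jointly in $N,m,\Theta,\Lambda$ and $b$. With $b=1$, it matches Theorem 4.10(b), including the dependence on $\mathcal A$. Both matches are up to logarithms, in the regime $N\lesssim\Theta$, and in the worst case over parameter sets.

The next result concerns the full norm-bounded class.

**Corollary 5.2.** *There is an absolute constant $c>0$ such that, for each $N$ and all large even $m$, there is an instance of the setting of (1) with these properties:*

- *All tokens are i.i.d.*
- *The loss takes values in $[0,1]$. Its Lipschitz constant, the model dimensions and the readout bound do not depend on $m$.*
- *The bound on the block weights is $\mathcal O(\sqrt m)$ for fixed $N$.*
- *With probability at least $1/2$, some exact empirical minimizer has excess risk at least $c$.*

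For these instances, (1) tends to $\mathcal O(N^{-1/2})$ as $m\to\infty$. So it cannot hold for all empirical minimizers. The gap in its derivation is in Lemma B.5 of Z. Li et al., which treats the products $\varepsilon_i'\varepsilon_j''$ of Rademacher signs as independent. Any four of them that form a rectangle multiply to one.

## 6. Conclusion

On mixing data, full-context NTP pretraining behaves like learning from $Nm/(b\Lambda^2)$ independent examples. This holds both for the square-root rate and for the fast cross-entropy rate. Differences between sources add no discrepancy term, whereas the sensitivity cannot be omitted.

## 7. Future Work

Our sensitivity is a worst case over inputs, and a distribution-dependent version would suit sharp attention better. The optimal dependence on depth and matching lower bounds for $N\gg\Theta$ remain open. We have not measured $\Lambda$ for trained models.

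# Appendix

**Outline.** Section A develops the martingale tools, and Section B proves Theorem 4.5. Section C treats the architecture. Section D proves the main theorem, and Section E proves the lower bounds.

## A. Useful Lemmas

Concatenate the training sequences into $X=(X_1,\dots,X_n)$. Split $[n]$ into consecutive intervals $I_1,\dots,I_M$ of length $b$, the last possibly shorter. Put $J_s=I_s\cup I_{s+1}$, with $I_{M+1}=\emptyset$. Let $\mathbb E_s$ denote conditional expectation given the first $s$ intervals, and let $\Delta_s=\mathbb E_s-\mathbb E_{s-1}$. On null conditioning events, a conditional expectation is assigned any value in the range of its argument.

**Lemma A.1.** *Suppose $f:\mathcal T^n\to\mathbb R$ does not depend on the tokens in $J_s$ and takes values in an interval of length $K$. Then $|\Delta_sf|\le2K/n^2$.*

*Proof.* Condition on the first $s$ intervals. Since the sequences are independent, the law of the tokens after $J_s$ changes only within one sequence, and by at most $\varphi(b)$ in total variation. Let $\bar f$ be obtained by integrating those tokens against their unconditional law. Then $|\mathbb E_sf-\bar f|\le K\varphi(b)$. The function $\bar f$ depends only on the first $s-1$ intervals, so also $|\mathbb E_{s-1}f-\bar f|\le K\varphi(b)$. ∎

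For an adapted sequence $\xi$, write $V(\xi)=\sum_s(\xi_s^2+\mathbb E_{s-1}\xi_s^2)$.

**Lemma A.2** (Bercu and Touati, 2008). *For martingale differences $\xi_s$ and real $\lambda$,*

$$
\mathbb E\exp\Big(\lambda\sum_s\xi_s-\frac{\lambda^2}2V(\xi)\Big)\le1 .
$$

*Hence $\mathbb P\big(|\sum_s\xi_s|>\sqrt{2u\bar V},\ V(\xi)\le\bar V\big)\le2e^{-u}$ for all $u,\bar V>0$.*

*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E_{s-1}e^{\lambda\xi_s-\lambda^2\xi_s^2/2}\le e^{\lambda^2\mathbb E_{s-1}\xi_s^2/2}$. Iterate this, and then apply Markov's inequality with $\lambda=\pm\sqrt{2u/\bar V}$. ∎

We will twice meet a bound of the form $|\xi_s|\le(\mathbb E_s+3\mathbb E_{s-1})Y_s+4/n$ with $Y_s\ge0$. By the Cauchy–Schwarz and Jensen inequalities, it gives $\xi_s^2\le5(\mathbb E_sY_s^2+3\mathbb E_{s-1}Y_s^2+16/n^2)$. Therefore

$$
V(\xi)\le5\sum_s\mathbb E_sY_s^2+35\sum_s\mathbb E_{s-1}Y_s^2+160.\tag{2}
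$$

Call a finite family $U=(U_\iota)$ of nonnegative functions on $\mathcal T^n$ *stable* if it satisfies two conditions. First, $\|U\|^2\le n$ everywhere. Second, there is a nonnegative matrix $R$ with $\|R\|\le1$ such that $|U_\iota(x)-U_\iota(x')|\le R_{\iota s}$ whenever $x,x'$ agree outside $J_s$.

**Lemma A.3.** *Let $U$ be stable. Choose deterministic times $s(\iota)\in\{0,\dots,M\}$, and put $Z=\sum_\iota\mathbb E_{s(\iota)}U_\iota^2$. Then*

$$
\mathbb P\big(Z>2\,\mathbb E\|U\|^2+4+80u\big)\le e^{-u}.
$$

The proof bounds the variation of $Z$ by two variables of the same type. A related recursion on variances appears in Lattimore and Hutter (2012).

*Proof.* **Step 1: increments.** The family $Y=R^\top U$ is stable, with matrix $R^\top R$, and $\|Y\|\le\|U\|$. By the tower property, $\Delta_sZ=\Delta_sf_s$, where $f_s=\sum_{\iota:s(\iota)\ge s}U_\iota^2$. If $x,x'$ agree outside $J_s$, then

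$$
|f_s(x)-f_s(x')|\le\sum_\iota R_{\iota s}\big(U_\iota(x)+U_\iota(x')\big)=Y_s(x)+Y_s(x').
$$

Let a tilde denote conditional expectation given the tokens outside $J_s$. Averaging over $x'$ gives $|f_s-\tilde f_s|\le Y_s+\tilde Y_s$. We have $\mathbb E_{s-1}\tilde Y_s=\mathbb E_{s-1}Y_s$. Lemma A.1 gives $|\Delta_s\tilde f_s|\le2/n$ and $|\Delta_s\tilde Y_s|\le2/n$. Hence

$$
|\Delta_sZ|\le(\mathbb E_s+\mathbb E_{s-1})(Y_s+\tilde Y_s)+2/n\le(\mathbb E_s+3\mathbb E_{s-1})Y_s+4/n.
$$

By (2), the variation $V$ of these increments satisfies $V\le5Z'+35Z''+160$, where $Z'=\sum_s\mathbb E_sY_s^2$ and $Z''=\sum_s\mathbb E_{s-1}Y_s^2$.

**Step 2: closing the recursion.** Fix $v\ge0$ and $\lambda=1/80$. Let $\Psi$ be the supremum of $\mathbb Ee^{\lambda Z}$ over all stable families with $\mathbb E\|U\|^2\le v$ and all choices of times. It is finite because $Z\le(M+1)n$. Both $Z'$ and $Z''$ occur in this supremum. Cauchy–Schwarz, Lemma A.2 at $2\lambda$, and convexity give

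$$
\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\big(\mathbb Ee^{2\lambda^2V}\big)^{1/2}\le\big(\mathbb Ee^{\lambda(Z'/8+7Z''/8+4)}\big)^{1/2}\le e^{2\lambda}\Psi^{1/2}.
$$

Since $\mathbb EZ\le v$, we obtain $\Psi\le e^{\lambda(v+2)}\Psi^{1/2}$. Thus $\Psi\le e^{\lambda(2v+4)}$, and Markov's inequality finishes the proof. ∎

## B. Proof of Theorem 4.5

### B.1. Setup and Part (a)

For $j\in[n]$, let $q_j$ and $q_j^*$ be the predictions of $\theta$ and $\theta^*$, computed within the sequence containing $j$. Let $p_j$ be the law of $X_j$ given $X_{<j}$.

Let $\bar S$ be block diagonal with $N$ copies of $I+S(\theta)+S(\theta^*)$, and define $A_{js}=\sum_{k\in J_s}\bar S_{jk}$. The incidence matrix of the sets $J_s$ has row sums at most $2$ and column sums at most $2b$. Hence

$$
\|A\|\le\kappa:=2\sqrt b\,\Lambda .
$$

We have $A_{js}\ge1$ for $j\in J_s$. If $x,x'$ agree outside $J_s$, changing one token at a time gives

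$$
\|\ln q_j(x)-\ln q_j(x')\|_\infty+\|\ln q^*_j(x)-\ln q^*_j(x')\|_\infty\le A_{js}.\tag{3}
$$

Changing the tokens in $J_s$ therefore changes $F=n\hat{\mathcal E}(\theta)$ by at most $c_s=(4B_\ell+G_\ell)(A^\top\mathbf 1)_s$. So $F$ is within $c_s$ of its conditional expectation given the other tokens. Lemma A.1 yields $|\Delta_sF|\le2c_s+8B_\ell/n\le4c_s$. Since $\sum_sc_s^2\le(4B_\ell+G_\ell)^2\kappa^2n$, the Azuma–Hoeffding inequality proves (a).

### B.2. Pointwise Inequalities

Write $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|$. Recall that $\|p-q\|_1\le2\mathsf h(p,q)$ and $\mathsf h(p,q)^2\le\min\{2,\mathrm{KL}(p\|q)\}$.

**Lemma B.1.** *Let $q,q^*,\bar q,\bar q^*$ be distributions with entries at least $e^{-B_\ell}$, and let $p$ be any distribution. Put $g=\ln(q^*/q)$, $w=\mathsf h(q^*,q)$ and $a=\mathsf h(p,q^*)$. Define $\bar g,\bar w$ from $\bar q,\bar q^*$ in the same way. Let $\epsilon=\|\ln(q/\bar q)\|_\infty+\|\ln(q^*/\bar q^*)\|_\infty$. Then:*

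1. *$|w-\bar w|\le\epsilon$;*
2. *$\langle g^2,p\rangle^{1/2}\le\beta(a+w)$;*
3. *if $\epsilon\le1$, then $|\langle g-\bar g,p\rangle|\le4\epsilon(a+w+\bar w)$.*

*Proof.* (1) The inequality $|\sqrt x-\sqrt y|\le\frac12\sqrt{\max(x,y)}\,|\ln(x/y)|$ gives $\mathsf h(q,\bar q)\le\|\ln(q/\bar q)\|_\infty$. Apply the triangle inequality.

(2) If $x\le y$, then $\sqrt x\ln(y/x)\le2(\sqrt y-\sqrt x)$. If $t=\ln(x/y)>0$, then

$$
\sqrt x\,t=(\sqrt x-\sqrt y)\frac{t}{1-e^{-t/2}}\le(2+t)(\sqrt x-\sqrt y).
$$

Thus $\|\sqrt{q^*}g\|\le(B_\ell+2)w$. Also $\|(\sqrt p-\sqrt{q^*})g\|\le B_\ell a$.

(3) We have the identity

$$
\langle g-\bar g,p\rangle=\langle g-\bar g,p-q^*\rangle-\langle\ln(q/\bar q),q^*-q\rangle+\mathrm{KL}(q^*\|\bar q^*)-\mathrm{KL}(q\|\bar q).
$$

The two inner products are bounded in absolute value by $2\epsilon a$ and $2\epsilon w$. The function $(x,y)\mapsto\sum_t\big(x_t\ln(x_t/y_t)-x_t+y_t\big)$ is convex, with gradient $(\ln(x/y),\,1-x/y)$. At both $(q^*,\bar q^*)$ and $(q,\bar q)$, the two parts of the gradient have sup norms at most $\epsilon$ and $2\epsilon$. The two divergences therefore differ by at most $2\epsilon w+4\epsilon\bar w$. ∎

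### B.3. Part (b)

Define $g_j,w_j,a_j$ from $q_j,q_j^*,p_j$ as in Lemma B.1. Put $v_j=a_j+w_j$, $\gamma_j=\langle g_j,p_j\rangle$ and $\xi_s=\Delta_s\sum_j\gamma_j$. Then

$$
n\big(\hat{\mathcal E}(\theta)-\mathcal E(\theta)\big)=\sum_j\big(g_j(X_j)-\gamma_j\big)+\sum_s\xi_s.\tag{4}
$$

**Step 1: increments.** We claim that, for all $j$ and $s$,

$$
|\Delta_s\gamma_j|\le\beta A_{js}(\mathbb E_s+3\mathbb E_{s-1})v_j+4\beta/n^2.\tag{5}
$$

If $j$ precedes $I_s$, the left side is zero. If $A_{js}\ge1$, the claim follows from $|\gamma_j|\le\beta v_j$, which holds by Lemma B.1(2).

In the remaining case, $j$ comes after $J_s$ and $A_{js}<1$. Let $\tilde g_j,\tilde w_j$ be the conditional expectations of $g_j,w_j$ given $(X_k:k<j,\ k\notin J_s)$. Apply Lemma B.1(3) and (3) with $p=p_j$ held fixed, and average over the barred predictions. This gives

$$
|\gamma_j-\langle\tilde g_j,p_j\rangle|\le4A_{js}(v_j+\tilde w_j).
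$$

The vector $\tilde g_j$ is a function of $X_{<j}$. Hence $\Delta_s\langle\tilde g_j,p_j\rangle=\Delta_s[\tilde g_j(X_j)]$. The variable $\tilde g_j(X_j)$ does not depend on the tokens in $J_s$, so Lemma A.1 bounds this increment by $4B_\ell/n^2$. Moreover, $\mathbb E_{s-1}\tilde w_j=\mathbb E_{s-1}w_j$, and Lemma A.1 gives $|\Delta_s\tilde w_j|\le3/n^2$. Therefore

$$
|\Delta_s\gamma_j|\le4A_{js}\big(\mathbb E_sv_j+\mathbb E_{s-1}v_j+2\mathbb E_{s-1}w_j\big)+(4B_\ell+12)/n^2,
$$

which implies (5).

Summing (5) over $j$ gives $|\xi_s|\le\beta(\xi_s^a+\xi_s^w)$, where

$$
\xi_s^a=(\mathbb E_s+3\mathbb E_{s-1})(A^\top a)_s,\qquad\xi_s^w=(\mathbb E_s+3\mathbb E_{s-1})(A^\top w)_s+4/n .
$$

**Step 2: the approximation part.** Define

$$
\hat a_j^2=\max\Big\{\max_{0\le s\le M}(\mathbb E_sa_j)^2,\ \max_{1\le s\le M}\mathbb E_{s-1}\big[(\mathbb E_sa_j)^2\big]\Big\},\qquad\hat{\mathcal A}=\frac1n\sum_j\hat a_j^2 .
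$$

These quantities do not involve $\theta$. Each $\hat a_j^2$ lies in $[0,2]$ and depends only on the sequence containing $j$. So $\hat{\mathcal A}$ is an average of $N$ independent variables in $[0,2]$. Also,

$$
\hat a_j^2\le\max_s(\mathbb E_sa_j)^2+\sum_s\mathbb E_{s-1}\big[(\Delta_sa_j)^2\big].
$$

Doob's $L^2$ inequality and orthogonality of increments give $\mathbb E\hat a_j^2\le5\mathbb Ea_j^2$. The chain rule for KL gives $\sum_j\mathbb Ea_j^2\le n\mathcal A$. Hence $\mathbb E\hat{\mathcal A}\le5\mathcal A$.

We have $\xi_s^a\le4(A^\top\hat a)_s$. The conditional Minkowski inequality gives the same bound for $(\mathbb E_{s-1}[(\xi^a_s)^2])^{1/2}$. Therefore $V(\xi^a)\le32\kappa^2n\hat{\mathcal A}$.

**Step 3: the model part.** By (3) and Lemma B.1(1), the family $w/\kappa$ is stable with matrix $A/\kappa$. So $A^\top w/\kappa^2$ is stable too. The triangle inequality through $p_j$ gives

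$$
\omega:=\mathbb E\|w\|^2\le2n\big(2\mathcal A+\mathcal E(\theta)\big).
$$

Apply Lemma A.3 three times. Outside an event of probability $3e^{-u}$, each of

$$
\|w\|^2,\qquad\kappa^{-2}\sum_s\mathbb E_s(A^\top w)_s^2,\qquad\kappa^{-2}\sum_s\mathbb E_{s-1}(A^\top w)_s^2
$$

is at most $2\omega+84\kappa^2u$.

**Step 4: conclusion.** Suppose these three bounds hold and $\hat{\mathcal A}\le\mathcal A'$. By Step 2 and (2), for a sufficiently large absolute constant $c$,

$$
V(\xi)\le2\beta^2\big(V(\xi^a)+V(\xi^w)\big)\le\bar V:=c\beta^2\kappa^2\Big(n\big(\mathcal A'+\mathcal E(\theta)\big)+\kappa^2u\Big).
$$

The number $\bar V$ is deterministic. Lemma A.2 bounds the second sum in (4) by $\sqrt{2u\bar V}$, outside a further event of probability $2e^{-u}$.

The first sum in (4) is a martingale in the token filtration, with increments bounded by $2B_\ell$. By Lemma B.1(2), its predictable variation is at most $2\beta^2(n\hat{\mathcal A}+\|w\|^2)\le\bar V$. We use Freedman's (1975) inequality: a centered martingale with increments bounded by $K$ has probability at most $2e^{-u}$ of exceeding $\sqrt{2u\bar V}+2Ku/3$ in absolute value while its predictable variation is at most $\bar V$.

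Add the two bounds, divide by $n$, and use $\kappa^2u/n=4\rho$. The total failure probability is at most $7e^{-u}$. ∎

## C. Sensitivity and Capacity of DOMs

### C.1. Proof of Theorem 4.8

**Step 1: masks.** The one-sided maximal inequality of Hardy and Littlewood (1930) states that, for nonnegative $x$,

$$
\sum_j\Big(\max_{1\le k\le j}\frac{x_{j-k+1}+\dots+x_j}{k}\Big)^2\le4\sum_jx_j^2 .
$$

Row $j$ of a mask is nondecreasing on $[j]$. It is therefore a convex combination of uniform distributions on windows ending at $j$. Hence $\|\pi^h\|\le2$.

**Step 2: one block.** Compare two inputs, and let $e_j=\|z_j-z_j'\|$ at the entrance of a block. In each head, $|\eta_{jk}-\eta'_{jk}|\le B^2D(e_j+e_k)$. Interpolate linearly between the two score arrays. Along this path the scores stay in $[-C,C]$, so $\alpha_{jk}\le e^{2C}\pi_{jk}$. Differentiating softmax gives $\sum_k|\dot\alpha_{jk}|\le2\sum_k\alpha_{jk}|\dot\eta_{jk}|$. Thus, with $\mathbf e=(e_j)_j$,

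$$
\sum_k|\alpha_{jk}-\alpha'_{jk}|\le2B^2D\big(e_j+e^{2C}(\pi\mathbf e)_j\big).
$$

The values have norm at most $B^2D$ and change by at most $B^2e_k$. So the head output at row $j$ changes by at most

$$
2B^4D^2e_j+3B^4D^2e^{2C}(\pi\mathbf e)_j .
$$

The changes at the exit of block $l$ are therefore bounded entrywise by $T_l\mathbf e$, where

$$
T_l=G_\pi^2(1+B^2)\Big[I+B^4D^2\sum_h\big(2I+3e^{2C}\pi^h\big)\Big].
$$

This matrix does not depend on the inputs. By Step 1, $\|T_l\|\le G_\pi^2(1+B^2)(1+9HB^4D^2e^{2C})$.

**Step 3: composition.** Changing $t_k$ changes only the embedded row $k+1$, and by at most $2D$. The token $t_m$ is never read. Log-softmax is $2$-Lipschitz in the sup norm, so

$$
S(\theta)_{jk}\le4BD\,(T_L\cdots T_1)_{j,k+1}.
$$

The spectral norm is monotone on nonnegative matrices, and the theorem follows. ∎

### C.2. Proof of Proposition 4.9

Suppose that corresponding weight matrices of $\theta,\theta'\in\mathcal W$ differ by at most $\varepsilon$ in Frobenius norm. On a common input, put $E_l=\varepsilon+\max_j\|z_j^l-z_j'^{\,l}\|$, so that $E_0=\varepsilon$. In block $l$:

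- the scores differ by at most $2B^2D^2E_{l-1}$;
- the attention rows differ by at most $4B^2D^2E_{l-1}$ in $\ell_1$;
- the head outputs differ by at most $6B^4D^3E_{l-1}$;
- the rows $y_j$ differ by at most $7G_\pi HB^4D^3E_{l-1}$;
- the output rows differ by at most $16G_\pi^2HB^6D^3E_{l-1}$.

Hence $E_l\le\Gamma E_{l-1}$, and the log-probabilities differ by at most $2BDE_L\le\Gamma^{L+1}\varepsilon$. Take $\varepsilon=1/(n\Gamma^{L+1})$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal W$. Comparing volumes gives $|\mathcal N|\le(1+2B/\varepsilon)^\Theta\le(n\Gamma^{L+2})^\Theta$. ∎

## D. Proof of Theorem 4.10

Apply Theorem 4.5 to every point of $\mathcal N$, with $u=\Theta\tau+\ln(14/\delta)$. For either part, the exceptional events have total probability at most $\delta/2$.

For (b), take $\mathcal A'=10\mathcal A_\delta$. Markov's inequality gives $\mathbb P(\hat{\mathcal A}>10\mathcal A/\delta)\le\delta/2$. A variable $Y\in[0,2]$ satisfies $\mathbb Ee^{Y/2}\le e^{\mathbb EY}$, so independence also gives

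$$
\mathbb P\big(\hat{\mathcal A}>10\mathcal A+2\ln(2/\delta)/N\big)\le\delta/2 .
$$

Using whichever threshold is smaller, we get $\mathbb P(\hat{\mathcal A}>\mathcal A')\le\delta/2$.

Given $\theta\in\mathcal W$, choose $\theta'\in\mathcal N$ as in Proposition 4.9. Their population risks differ by at most $G_\ell/n$, and so do their empirical risks. The entries of $S(\theta)$ and $S(\theta')$ differ by at most $2/n$, so $\Lambda(\theta')\le\Lambda(\theta)+2$. Since $\rho(\theta)\ge1/n$, part (a) follows. For cross-entropy we obtain

$$
\mathcal E(\theta)\le\hat{\mathcal E}(\theta)+c\beta\sqrt{\big(\mathcal A_\delta+\mathcal E(\theta)\big)\rho(\theta)}+c\beta\rho(\theta)
$$

with an absolute constant $c$. Now use $c\beta\sqrt{\mathcal E\rho}\le\mathcal E/2+c^2\beta^2\rho/2$ to obtain (b). ∎

## E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 5.1

Put $\epsilon=\frac1{32}\sqrt{bP/n}$ and $\mu=\epsilon/2$. Then $\lambda\mu=\sqrt\rho/64\le1$.

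**Step 1: sources.** A token is a triple $(e,y,z)\in[K]\times\{\pm1\}^2$. Divide the positions into runs of length $b$, and assign classes $a\in[K']$ to the runs cyclically.

For $\sigma\in\{\pm1\}^{K'\times K}$, define the law $\phi_\sigma$ as follows. Independently for each run, draw $e$ uniformly and then $y$ with mean $\epsilon\sigma(a,e)$. Use this pair throughout the run. Draw the signs $z$ independently at every position, with mean $-\zeta$. Then $\varphi(b)=0$. All $N$ training sequences will have the same law.

**Step 2: models.** Take $d=3K+3$ and $\Pi(x)=x/\sqrt{1+\|x\|^2/d}$. This normalization is $1$-Lipschitz and has the stabilized form used in Lemma C.7 of Z. Li et al. Let $x$ be a row after the attention residual, and let $x^+=x+\mathrm{ReLU}(xW_1)W_2$. By homogeneity, the block outputs

$$
x^+\Big/\sqrt{1+(\|x\|^2+\|x^+\|^2)/d}.\tag{6}
$$

Embed a token by the one-hot vector of $(e,y)$. Call the rows holding $t_1,\dots,t_{m/2}$ *marked*. The position embedding is the one-hot vector of the token's class on marked rows, and zero elsewhere. Three further coordinates $u_1,u_2,u_3$ start at zero. We now define $\theta_\sigma$, and we let $\mathcal W_0$ consist of these parameters.

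The first block has zero attention weights. For each class $a$ and each sign $s$, it has the hidden unit

$$
\mathrm{ReLU}\Big(x_a-\sum_{(e,y):\,y\sigma(a,e)=-s}x_{e,y}\Big),
$$

which writes to $u_1$ with weight $s$. On the marked row holding $t_k$, these units write $f_k=y_k\sigma(a_k,e_k)$. On other rows they write zero. By (6), marked rows are then scaled by $\nu_1=(1+5/d)^{-1/2}$, and other rows by $\nu_0=(1+2/d)^{-1/2}$.

The second block has $W_Q=W_K=0$. Its value and output maps write $\nu_1^{-1}(\mu\sum_ax_a-x_{u_1})$ to $u_2$. After averaging, that coordinate at row $j$ equals

$$
\chi_j=\frac1j\sum_{k=1}^{\min(j-1,\,m/2)}(\mu-f_k)\in[-2,2].
$$

Let $l(x)=x_{u_2}-2\nu_1^{-1}\sum_ax_a$. Two hidden units write

$$
\lambda\Big[\mathrm{ReLU}(l(x))-\mathrm{ReLU}\Big(l(x)-\mu\nu_0^{-1}\sum_{e,y}x_{e,y}\Big)\Big]
$$

to $u_3$. This is zero on the first row and on marked rows. On the *late* rows $j\ge m/2+2$, it equals $F_j=\lambda\min\{(\chi_j)_+,\mu\}$. By (6), the final $u_3$ coordinate on a late row is

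$$
o_j=\frac{F_j}{\sqrt{1+(2\nu_0^2+2\chi_j^2+F_j^2)/d}}\in[F_j/2,F_j].
$$

On all other rows, $o_j=0$. The readout gives the token $(e,y,z)$ the logit $zo_j$. Its probability is therefore $\exp(zo_j)/(n_v\cosh o_j)$.

The readout has Frobenius norm $2\sqrt K$, and every other matrix has norm $\lesssim K+\lambda$. Since $0\le o_j\le1$, the cross-entropy is at most $\ln n_v+2$. As a function of $\chi_j$, the output $o_j$ has Lipschitz constant at most $\lambda+(4+\lambda)/d\le2\lambda$. A token in the first half changes a late $\chi_j$ by at most $4/m$, and later tokens have no effect. So $S(\theta_\sigma)$ has entries at most $16\lambda/m$ on a block of size at most $m/2\times m/2$, and vanishes elsewhere. This gives $\Lambda(\theta_\sigma)\le8\lambda$ and proves item 1.

**Step 3: separation.** The sign $z_j$ is independent of the past. The expected cross-entropy at position $j$ is thus $\ln n_v+\mathbb E\psi(o_j)$, where $\psi(o)=\ln\cosh o+\zeta o$. On $[0,1]$ we have $o^2/4\le\ln\cosh o\le o^2/2$. So $\psi$ is increasing there, and $\psi(o/8)\ge\psi(o)/128$.

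Run $\theta_\sigma$ on a sequence from $\phi_{\sigma^*}$. The quantity $\bar f=(2/m)\sum_{k\le m/2}f_k$ is an average of $m/(2b)$ independent signs, and $\mathbb E\bar f=\epsilon\langle\sigma,\sigma^*\rangle/P$. Hoeffding's inequality gives

$$
\mathbb P\big(|\bar f-\mathbb E\bar f|>\epsilon/8\big)\le p_0:=2\exp\big(-P/(2^{18}N)\big).
$$

On late rows, $\chi_j=\frac m{2j}(\mu-\bar f)$. Each of the following therefore holds with probability at least $1-p_0$:

- If $\sigma=\sigma^*$, then $\bar f>\mu$, so every $o_j$ is zero.
- If $\langle\sigma,\sigma^*\rangle\le P/8$, then $\bar f\le\mu/2$, so $o_j\ge\lambda\mu/8$ on all late rows.

There are at least $m/4$ late rows. For $\langle\sigma,\sigma^*\rangle\le P/8$ and $c_0$ large enough, it follows that

$$
\mathcal E(\theta_\sigma)\ge\mathcal L(\theta_\sigma)-\mathcal L(\theta_{\sigma^*})\ge\frac{1-p_0}4\psi(\lambda\mu/8)-p_0\psi(\lambda\mu)\gtrsim\zeta\sqrt\rho+\rho.\tag{7}
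$$

**Step 4: Fano's method.** Draw $\sigma^*$ uniformly, and let $\theta_{\hat\sigma}$ be the learner's output. Compare the data with the law in which every $y$ is unbiased. Each run contributes at most $\epsilon^2$ to the KL divergence. Hence the mutual information between $\sigma^*$ and $\hat\sigma$ is at most $n\epsilon^2/b=P/1024$.

If $\hat\sigma$ and $\sigma^*$ were independent, the event $\langle\hat\sigma,\sigma^*\rangle>P/8$ would have probability at most $\exp(-P/128)$. Data processing for its indicator gives, for large $c_0$,

$$
\mathbb P\big(\langle\hat\sigma,\sigma^*\rangle>P/8\big)\le\frac{P/1024+\ln2}{P/128}\le\frac14.\tag{8}
$$

Some fixed $\sigma^*$ satisfies the same bound. Together with (7), this proves item 2.

Finally, let $b=1$. The per-token divergence of a source from the uniform law lies between $\zeta^2/2$ and $\zeta^2+\epsilon^2$. Each model adds a quantity between $0$ and $\psi(\lambda\mu)\lesssim\zeta^2+\rho$. This proves item 3. ∎

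### E.2. Proof of Corollary 5.2

We may assume that $c_0\ge2^{18}$. Use the construction above with

$$
K'=b=1,\qquad\zeta=0,\qquad K=\lceil c_0N\ln(8N)\rceil,\qquad\lambda=\sqrt{n/K}.
$$

The tokens are i.i.d., $\rho=1$, and $Np_0\le1/4$. Let $\mathcal W$ consist of all parameters with block weights bounded by the constant $B\asymp K+\lambda$ above, readout norm at most $2\sqrt K$, and attention scores bounded by $1$.

Use the loss $\ell(q,t)=(1-n_vq(t))_+$. It takes values in $[0,1]$ and is $n_v$-Lipschitz in $q$. The zero parameter predicts uniformly, so the minimum empirical and population risks are both zero. For $\theta_\sigma$, the expected loss at position $j$ is $\frac12\mathbb E\tanh o_j$.

Let $\hat\sigma$ be the lexicographically first index with $\hat{\mathcal L}(\theta_{\hat\sigma})=0$, or a fixed index if there is none. By Step 3, $\theta_{\sigma^*}$ has zero empirical risk with probability at least $1-Np_0\ge3/4$. On this event, $\theta_{\hat\sigma}$ is an exact empirical minimizer over $\mathcal W$.

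By (8), there is a $\sigma^*$ for which $\langle\hat\sigma,\sigma^*\rangle\le P/8$ with probability at least $3/4$. Both events occur with probability at least $1/2$. When they do, Step 3 gives

$$
\mathcal E(\theta_{\hat\sigma})\ge\frac{1-p_0}{8}\tanh\frac1{512}\ge\frac3{32}\tanh\frac1{512}.\qquad∎
$$
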